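# Sharp statistical query bounds for the output distributions of shallow quantum circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

How many statistical queries does it take to learn the output distribution of an $n$-qubit brickwork circuit of depth $d$? Hinsche et al. proved a lower bound exponential in $d$ for Clifford circuits. For random circuits, later work gave super-polynomial bounds at super-logarithmic depth and exponential bounds at linear depth. We show that the true growth for random Clifford circuits is doubly exponential. At inverse polynomial tolerance their query complexity is $n^{(5/4)^{d\pm O(\log d)}}$, until it saturates near $2^n$. They are therefore efficiently learnable if and only if their depth is bounded. We also show that Haar-random circuits need $\Omega(\tau^22^n)$ queries of tolerance $\tau$ already at depth $O(\log(n/\tau))$. In the worst case, we determine the complexity for Clifford circuits at every depth $d\ge2$ up to a factor $O(\tau^{-2})$. Adding the $T$ gate raises it to $2^{\Theta(nd)}$ for $2\le d\le n$.

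## 1. Introduction

A quantum circuit $U$ on $n$ qubits defines the Born distribution
$$P_U(x)=|\langle x|U|0^n\rangle|^2 .$$
Quantum circuit Born machines use these distributions as generative models. Most methods for training them see the data only through estimated expectation values. The statistical query (SQ) model [14] captures this kind of access, and its lower bounds hold regardless of the learner's computational power.

Hinsche et al. [1] began the study of Born distributions in this model. Their main theorem states a lower bound of $\Omega(\tau^22^d)$ queries for brickwork Clifford circuits, meaningful for $d\le n$. It gives hardness when $d=\omega(\log n)$. They conjectured that logarithmic depth is easy, and asked what happens on average. Nietner et al. [3] then proved average-case hardness, again for $d=\omega(\log n)$.

### 1.1 Overview of this work

We seek both upper and lower bounds for the following problem, at all depths.

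**Problem (informal).** Given SQ access to $P_U$ for an unknown brickwork circuit $U$ of depth $d$, find a distribution close to $P_U$. The circuit is either arbitrary (worst case) or made of independent random gates (average case).

### 1.2 Main results

**Result 1 (informal version of Theorem 1).** For every $d\ge2$, the worst-case complexity for Clifford circuits is $\lambda_d^{n/2}$, up to a factor $O(\tau^{-2})$. Here $\lambda_d$ is explicit, with $\lambda_2=3$ and $\lambda_d=4-\Theta(4^{-d})$.

**Result 2 (informal version of Theorem 2).** For random Clifford circuits, the logarithm of the complexity is $\min\{n,\ (5/4)^d\,d^{\pm O(1)}\log n\}$.

**Result 3 (informal version of Theorem 3).** Random circuits with Haar or Clifford gates need $\Omega(\tau^22^n)$ queries from depth $O(\log(n/\tau))$ onwards.

**Result 4 (informal version of Theorem 4).** The worst-case complexity for Clifford+$T$ circuits is $2^{\Theta(nd)}$ for $2\le d\le n$.

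Result 2 is our central contribution. It lowers the depth needed for average-case hardness from $\omega(\log n)$ to $\omega(1)$, and shows that this is optimal for Clifford gates. Result 3 lowers the depth needed for exponential average-case hardness from linear to logarithmic.

### 1.3 Proof techniques

Earlier average-case proofs bound the variance of each query. At low depth, that variance comes mainly from a fixed set of Fourier coefficients. With high probability these coefficients are too small to affect *any* query, so we need to pay for them only once. This gives Result 3.

A Clifford output distribution is determined by its parity checks. For the lower bound in Result 2, we find a region containing a long check and few others. The last layer of gates then hides this check among exponentially many possibilities. For the upper bound, we show that measuring about $(5/4)^d$ consecutive qubits disentangles the two sides with probability $1/\mathrm{poly}(d)$. It follows that short checks generate all checks. Both arguments combine second moments with changes of basis on a bounded number of qubits per region.

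### 1.4 Structure of this work

Section 2 discusses earlier work, and Section 3 sets up the tools. Section 4 states the theorems. Section 5 proves Theorem 1, Section 6 proves the average-case lower bounds, and Section 7 gives the matching algorithm. Section 8 lists open questions. The appendices contain the moment calculations and the proof of Theorem 4.

## 2. Relation to existing work

**Worst-case lower bounds:** The Clifford bounds of [1, 2] need super-logarithmic depth. Nietner [7] prepares the even-parity distribution at depth two, and obtains constant-depth hardness with non-local gates. Kumar et al. [8] hide a parity among $2^{\Omega(n)}$ candidates by swapping bits with uniformly random partners. Combining these two ideas already gives an exponential worst-case bound at constant depth, which contradicts the conjecture of [1]. What Theorem 1 adds is the exact exponential rate at every depth.

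**Average-case lower bounds:** The closest work is [3]. It gives a super-polynomial bound at depth $\omega(\log n)$ and a bound of order $2^n$ at linear depth. The latter holds even for exponentially small success probability, a regime we do not treat. Extensions to quantum statistical queries and to other ensembles appear in [4, 5, 6]. We know of no earlier super-polynomial average-case SQ bound for brickwork circuits of depth $O(\log n)$.

**Measurement-induced entanglement:** Ref. [8] shows that one-dimensional distributions with short-range conditional mutual information are SQ learnable. It also shows that long-range conditional mutual information obstructs learners restricted to local queries. Our lower bounds allow arbitrary queries. Zhang and Gopalakrishnan [9] observe numerically, and explain through statistical mechanics, the onset of teleportation at logarithmic depth in one dimension. Liu et al. [10] study long $Z$-type stabilizers in two dimensions, numerically and under a conjecture.

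**Techniques we borrow:** The domain wall expansion comes from [11, 12, 19], and Appendix A follows the decomposition of Dalzell, Hunter-Jones and Brandão [11]. Using the last gate to show distance from uniform is an idea of Aaronson and Chen [13]. Lemma 5 is a form of entanglement swapping [17]. Lemma 1 and the orthogonality arguments are standard in SQ learning [14, 15].

## 3. Preliminaries

Throughout, $n\ge4$ is even, $d\ge2$, $0<\tau<1/2$, and $\log$ has base two. We put
$$\xi:=(5/4)^d .$$
We write $\mathcal U$ for the uniform distribution, $P[\phi]=\mathbb E_{x\sim P}\,\phi(x)$, $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat\phi(S)=\mathcal U[\phi\chi_S]$. Subsets of $[n]$ are identified with vectors in $\mathbb F_2^n$. The symbols $c,C,C_1,d_0$ denote positive absolute constants, with $d_0$ sufficiently large.

### 3.1 Brickwork circuits

The qubits form an open chain. Layer $t$ has one gate from a set $\mathcal G$ on each bond $(i,i+1)$ with $i\equiv t \pmod 2$. A *pair* is the support of a gate in the last layer. The *cells* are the pairs and any unpaired end qubits, numbered from left to right.

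In a *random* circuit the gates are independent. They are uniform in the two-qubit Clifford group $\mathrm{Cl}$, or Haar distributed in $\mathrm U(4)$. The *circuit on an interval* $J$ keeps only the gates inside $J$.

The backward light cone of an interval $W$ lies in $W^+=[\min W-d,\max W+d]$. We call $W$ *interior* if $W^+\subseteq[n]$.

A final single-qubit gate can be absorbed into the last gate on that qubit. The law of a random Clifford output state is therefore invariant under single-qubit Cliffords. A union bound gives the following.

**Observation 1 (changes of basis).** Let $\mathcal F$ be a fixed family of products of single-qubit Cliffords. Suppose that, with probability $p$, some member of $\mathcal F$ maps the output state into a set $\mathcal E$. Then the output state itself lies in $\mathcal E$ with probability at least $p/|\mathcal F|$.

### 3.2 Learning from statistical queries

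A query is a function $\phi:\{0,1\}^n\to[-1,1]$. The oracle for $P$ returns any number within $\tau$ of $P[\phi]$. A learner *succeeds* if it outputs a distribution $\tilde P$ with $\mathrm d_{\rm TV}(P,\tilde P)\le\epsilon$.

Let $Q^{\rm wc}_{\mathcal G}$ be the least number of queries giving success probability $2/3$ for every circuit and every oracle. Define $Q^{\rm avg}_{\mathcal G}$ in the same way, with the probability also taken over a random circuit. We restrict neither the computation nor the representation of $\tilde P$. Our lower bounds thus cover classical and quantum learners, of both generators and evaluators.

**Lemma 1 (reference distribution).** Let $P$ be a random target, $G$ an event, and $P_0$ a fixed distribution. Suppose that for all $\phi$ and all $\tilde P$,
$$\Pr\big[G,\ |P[\phi]-P_0[\phi]|>\tau\big]\le\beta,\qquad \Pr\big[G,\ \mathrm d_{\rm TV}(P,\tilde P)\le\epsilon\big]\le\beta .$$
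Let the oracle answer $P_0[\phi]$ whenever that is allowed. Then a learner making $q$ queries succeeds with probability at most $1-\Pr[G]+(q+1)\beta$.

*Proof.* Fix the learner's randomness and run it on the answers $P_0[\phi]$. This determines $q$ queries and an output $\tilde P$. The real run is identical unless one of these queries has $|P[\phi]-P_0[\phi]|>\tau$. Take a union bound. ∎

### 3.3 Stabilizer states and their checks

We regard the stabilizer group $\mathcal S$ of a state, with signs ignored, as a vector space over $\mathbb F_2$. The subspace supported on $X$ is $\mathcal S_X$. A *check* is a set $S$ with $Z_S\in\mathcal S$. The checks form a space $K$, and we write
$$K_X=\{S\in K:S\subseteq X\},\qquad K|_X=\{S\cap X:S\in K\}.$$
We use three standard facts [16, 18].

- **(S1)** The Born distribution is uniform on an affine subspace. It has $P[\chi_S]=\pm1$ for $S\in K$, and $P[\chi_S]=0$ otherwise. Distinct distributions of this kind are at distance at least $1/2$. So for $\epsilon<1/4$, any $\tilde P$ is within $\epsilon$ of at most one of them.
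- **(S2)** Measure a set $W$ in the computational basis. For every outcome, the remaining qubits have stabilizer group $\{g|_{W^c}:g\in\mathcal S,\ g|_W\in\{I,Z\}^W\}$. Their space of checks is therefore $K|_{W^c}$.
- **(S3)** The entanglement entropy of $X$ is $H(X)=|X|-\dim\mathcal S_X=H(X^c)$. By (S2), measuring qubits outside $X$ cannot increase it.

Since $\tau<1/2$, the query $\chi_S$ reveals whether $S$ is a check, and its sign. Given signed checks that span $K$, Gaussian elimination yields an exact generator and evaluator.

**Lemma 2 (light cones).** Consider a Clifford circuit $U$ of depth $d$.

(a) If a check is the union of two sets with disjoint backward light cones, then both sets are checks. In particular, a check splits wherever two consecutive elements differ by more than $2d$.

(b) For every interval $W$, $\dim K|_W\le\dim K_W+4d$.

*Proof.* For (a), the expectation of $Z_S$ factorizes and has modulus one.

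For (b), the generators $UZ_iU^\dagger$ are supported in $[i-d,i+d]$. At most $4d$ of them meet both $W$ and $W^c$. Hence $\mathcal S_W\oplus\mathcal S_{W^c}$ has codimension at most $4d$ in $\mathcal S$, and the same holds for $K_W\oplus K_{W^c}$ in $K$. Finally, $\dim K|_W=\dim K-\dim K_{W^c}$. ∎

### 3.4 Second moments

A *wall* of a subset $A$ of an interval $J$ is a bond of $J$ with exactly one endpoint in $A$.

**Lemma 3 (moments, following [11, 12]).** Consider the random Clifford or Haar circuit on an interval $J$ with $|J|\ge2$, and put $\eta=|J|/\xi$. There are weights $\mu(A)\ge0$, for $A\subseteq J$, with the following properties.

(a) For Pauli strings $g$ and $g'$,
$$\mathbb E\,\langle g\rangle\langle g'\rangle=\delta_{g,g'}\sum_{A\supseteq\operatorname{supp}g}2^{-|A|}\mu(A).$$

(b) We have $\mu(\emptyset)=\mu(J)\le1$. The sets with exactly $k$ walls have total weight at most $2\eta^k/k!$.

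(c) For every initial segment $B$ of $J$, $\sum_A\mu(A)2^{-|A\triangle B|}\ge1/\xi$.

*Proof.* See Appendix A. ∎

When $\eta\le1$, part (b) shows that the sets with at least one wall weigh at most $4\eta$. Those with at least two walls weigh at most $2\eta^2$. For Clifford circuits, $\mathbb E\langle g\rangle^2=\Pr[g\in\mathcal S]$.

**Lemma 4 (short checks are rare).** Let $W$ be interior, with $\eta=|W^+|/\xi\le1$. For a random Clifford circuit,
$$\mathbb E|K_W|-1\le2\eta^2+2^{2-d}.$$

*Proof.* The space $K_W$ is unchanged if we pass to the circuit on $W^+$. Summing Lemma 3(a) over nonempty $S\subseteq W$ gives
$$\mathbb E|K_W|-1\le\sum_{A\cap W\ne\emptyset}\mu(A)2^{-|A\setminus W|}.$$
Sets with at least two walls contribute at most $2\eta^2$. The other sets have total weight at most $4$. Each of them that meets $W$ contains one of the two margins of $d$ sites. ∎

From now on we fix the even length
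$$\ell:=2\lfloor\xi/2000\rfloor .$$
For $d\ge d_0$ and every interior interval $W$ of length $\ell$, Lemma 4 gives
$$\mathbb E|K_W|-1\le10^{-5}.\tag{1}$$

## 4. Query complexity of learning brickwork circuits in the SQ model

Call a nonempty set $S\subseteq[n]$ *linked* if the indices of consecutive cells meeting $S$ differ by at most $d-1$. Let $N$ be the number of linked sets. Let $\lambda_d\in[3,4)$ be the solution of $3\sum_{s=1}^{d-1}\lambda^{-s}=1$.

**Theorem 1 (worst-case Clifford circuits).** For all $d\ge2$ and $\epsilon<1/4$,
$$\tfrac23\tau^2N-1\le Q^{\rm wc}_{\rm Cl}\le N .$$
Moreover, $N=\Theta(\lambda_d^{n/2})$ and $\lambda_d=4-\Theta(4^{-d})$, with absolute implied constants.

Thus depth two already needs $\Omega(\tau^23^{n/2})$ queries, and depth $\frac12\log n$ needs $\Omega(\tau^22^n)$.

**Theorem 2 (random Clifford circuits).** For all $d\ge d_0$ and $\epsilon<1/4$,
$$c\,\tau^2\,2^{\min\{n,\ c\,d^{-3}\xi\log n\}}-1\ \le\ Q^{\rm avg}_{\rm Cl}\ \le\ 2^{\min\{n,\ d^{C}\xi\log n\}}.$$
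The upper bound holds for all $d\ge2$. It is attained by a classical algorithm that makes non-adaptive parity queries and uses $\mathrm{poly}(n)$ time per query. This algorithm recovers $P_U$ exactly with probability at least $1-1/n$.

**Corollary 1.** Let $\epsilon<1/4$ and $1/\mathrm{poly}(n)\le\tau<1/2$. Random Clifford circuits are learnable with polynomially many queries if and only if $d=O(1)$. For fixed $0<\alpha\le1$ and $d=\lfloor\alpha\log_{5/4}n\rfloor$, their query complexity is $2^{n^{\alpha+o(1)}}$.

**Theorem 3 (exponential hardness at logarithmic depth).** We have $Q^{\rm avg}_{\mathcal G}\ge\tau^22^n/160-1$ in each of the following cases:

(a) $\mathcal G=\mathrm{Cl}$, $\epsilon<1/4$ and $d\ge\log_{5/4}(100n)$;

(b) $\mathcal G=\mathrm U(4)$, $\epsilon,\tau\le1/20$ and $d\ge\log_{5/4}(320n/\tau^2)$.

**Theorem 4 (worst-case Clifford+$T$ circuits).** Fix a finite gate set $\mathcal G\supseteq\mathrm{Cl}\cup\{T\otimes I\}$. For $n$ large enough, $2\le d\le n$ and $2^{-n/100}\le\tau\le\epsilon\le1/5$, we have $Q^{\rm wc}_{\mathcal G}=2^{\Theta(nd)}$.

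## 5. Proof of Theorem 1

We start with a lemma that is also needed for random circuits. The *Bell gate* is a two-qubit Clifford that maps $Z\otimes Z$ to $Z\otimes I$ and $X\otimes X$ to $I\otimes Z$.

**Lemma 5 (gluing checks).** Let $\psi_1,\dots,\psi_k$ be stabilizer states on consecutive blocks $[a_j,b_j]$ with $a_j<b_j$. Suppose that each $\psi_j$ has exactly one nonzero check $S_j$, and that $a_j,b_j\in S_j$. Apply the Bell gate to every bond $(b_j,a_{j+1})$. The resulting state has exactly one nonzero check, namely $\big(\bigcup_jS_j\big)\setminus\{a_2,\dots,a_k\}$.

*Proof.* Checks of the new state correspond to products $\bigotimes_j g_j$ of stabilizers of the $\psi_j$ with two properties. They equal $II$, $ZZ$, $XX$ or $YY$ on each glued bond, and they are diagonal elsewhere.

Since $g_j$ commutes with $Z_{S_j}$, it is diagonal at $a_j$ if and only if it is diagonal at $b_j$. The product is diagonal at $a_1$, so by induction it is diagonal everywhere. Hence $g_j\in\{I,Z_{S_j}\}$. The bond conditions force the same choice for all $j$. ∎

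*Proof of Theorem 1.* **Upper bound.** The last layer does not enlarge the backward light cone of a cell. Every other layer adds at most one site on each side. Cells whose indices differ by at least $d$ therefore have disjoint cones. By Lemma 2(a), linked sets span $K$, so it suffices to query all of them.

**Lower bound.** We show that, for every linked $S$, the uniform distribution $P_S$ on $\{x:\chi_S(x)=1\}$ can be prepared at depth $d$. This is clear if $S$ meets only one cell.

Otherwise, let $S$ meet the cells $c_0<\dots<c_k$. Let block $j$ run from the rightmost qubit of $c_{j-1}$ to the leftmost qubit of $c_j$. It has $2s$ sites, where $s=c_j-c_{j-1}\le d-1$, and its middle bond is active in layer $d-s\ge1$.

Create $(|00\rangle+|11\rangle)/\sqrt2$ on that bond in that layer. In the next $s-1$ layers, swap the two halves outwards to the ends of the block. Put every other qubit of the chain in the state $|+\rangle$. In layer $d$, apply the Bell gate to the cells $c_1,\dots,c_{k-1}$.

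By Lemma 5 there is exactly one nonzero check, and it meets precisely the cells $c_0,\dots,c_k$. An invertible linear map on the bits of each cell turns this check into $S$, and a Pauli $X$ corrects its sign if needed. These operations can be absorbed into existing gates.

Now $P_S[\phi]-\mathcal U[\phi]=\hat\phi(S)$. By Parseval's identity, this exceeds $\tau$ in modulus for at most $\tau^{-2}$ sets. Apply Lemma 1 to a uniformly random linked set, with $\beta=1/(\tau^2N)$. Its second hypothesis follows from (S1).

**Counting.** On a line of pairs, let $f(k)$ count the ways to continue a linked set from a given cell so that it ends exactly $k$ cells later. Then $f(0)=1$ and $f(k)=3\sum_{s=1}^{d-1}f(k-s)$ for $k\ge1$, where $f$ vanishes at negative arguments.

It follows that $f(k)\lambda_d^{-k}$ is the probability that a random walk from $0$ visits $k$, where a step $s\in[1,d-1]$ has probability $3\lambda_d^{-s}$. The walk jumps over $k$ with probability at most
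$$\mathbb E[s-1]\le\sum_{s\ge1}(s-1)3^{1-s}=3/4 .$$
Thus $\lambda_d^k/4\le f(k)\le\lambda_d^k$. There are $n/2$ or $n/2+1$ cells, and the unpaired ones change the count by a bounded factor. Summing over the first and last cell gives $N=\Theta(\lambda_d^{n/2})$.

Finally, $4-\lambda_d=3\lambda_d^{1-d}\le3^{2-d}$. This implies $\lambda_d^d=\Theta(4^d)$, and hence $4-\lambda_d=\Theta(4^{-d})$. ∎

## 6. Proofs of the average-case lower bounds

### 6.1 Warm up: logarithmic depth

**Lemma 6 (distance from uniform).**

(a) In a random Clifford circuit, any fixed pair meets a check with probability $7/15$.

(b) In a Haar-random circuit, $\Pr[\mathrm d_{\rm TV}(P_U,\mathcal U)\le\gamma]\le4\gamma$.

*Proof.* (a) Fix all gates except the last one on the pair, and fix a possible outcome for the other qubits. The pair is then uniform over the 60 two-qubit stabilizer states. Exactly 32 of these have full support, so 28 have a nonzero check. Apply (S2).

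(b) Append a Haar-random rotation to the first qubit, which leaves the law of the state unchanged. Condition on the circuit. Let $z$ be the outcome of the other qubits, and let $b_z$ be the unit Bloch vector of the first qubit given $z$, before the rotation. With $u$ uniform on the sphere,
$$2\,\mathrm d_{\rm TV}(P,\mathcal U)\ge\sum_z|P(0z)-P(1z)|=\mathbb E_z|u\cdot b_z|=:Y .$$
Each $|u\cdot b_z|$ is uniform on $[0,1]$, so its integral over an event of probability $p$ is at least $p^2/2$. For the event $\{Y\le2\gamma\}$ this gives $p^2/2\le2\gamma p$. ∎

*Proof of Theorem 3.* Put $\eta=n/\xi\le1$, $a_S=P_U[\chi_S]$ and $w(S)=\mathbb E\,a_S^2$. Call a nonempty set *heavy* if $w(S)>2^{1-n}$, and *light* otherwise.

In Lemma 3(a), the term $A=[n]$ contributes at most $2^{-n}$ to $w(S)$. For a heavy set, the other terms therefore contribute at least $w(S)/2$. Hence
$$\sum_{S\text{ heavy}}w(S)\le2\sum_{A\ne\emptyset,[n]}\mu(A)\le8\eta .$$
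Let $G_0$ be the event $\sum_{S\text{ heavy}}a_S^2\le\tau^2/4$. By Markov's inequality, it fails with probability at most $32\eta/\tau^2$. For Clifford circuits the sum is an integer, so it fails with probability at most $8\eta$.

For any query,
$$P_U[\phi]-\mathcal U[\phi]=\sum_{S\ne\emptyset}\hat\phi(S)a_S .$$
On $G_0$, the heavy terms total at most $\tau/2$ in modulus, by Cauchy–Schwarz. By the orthogonality in Lemma 3(a), the sum of the light terms has second moment at most $2^{1-n}$. Therefore
$$\Pr\big[G_0,\ |P_U[\phi]-\mathcal U[\phi]|>\tau\big]\le\beta:=8\cdot2^{-n}/\tau^2 .\tag{2}$$

In case (a), let $G=G_0\cap\{K\ne0\}$. Then $1-\Pr[G]\le0.08+8/15$. A given $\tilde P$ is within $\epsilon$ of at most one possible target. If that target has a nonzero check $S$, then (2) with $\phi=\chi_S$ verifies the second hypothesis of Lemma 1. If it has none, it does not occur on $G$.

In case (b), let $G=G_0\cap\{\mathrm d_{\rm TV}(P_U,\mathcal U)>2\epsilon+\tau/2\}$. Then
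$$1-\Pr[G]\le32\eta/\tau^2+8\epsilon+2\tau\le0.6 .$$
Given $\tilde P$, take $\phi=\operatorname{sgn}(\tilde P-\mathcal U)$. If $G$ holds and $P_U$ is within $\epsilon$ of $\tilde P$, then
$$P_U[\phi]-\mathcal U[\phi]\ge2\,\mathrm d_{\rm TV}(\tilde P,\mathcal U)-2\epsilon>\tau .$$
So (2) again verifies the second hypothesis.

In both cases, Lemma 1 shows that success probability $2/3$ requires $(q+1)\beta\ge1/20$. ∎

### 6.2 Extension to smaller depth

At smaller depth there are typically many checks, and a learner may find some of them. We therefore use a reference distribution that agrees with the target outside a carefully chosen region.

#### 6.2.1 One long check suffices

Call a distribution *$h$-long* if there are an interval $W$ and a check $S$ with $\dim K_W\le1$ and $|S\cap W|\ge h$.

**Lemma 7 (hiding a long check).** Let $h>2$, and suppose that the output of a random Clifford circuit is $h$-long with probability at least $9/20$. Then
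$$Q^{\rm avg}_{\rm Cl}+1\ge\tau^22^D/10,\qquad D:=\frac h{10d}-6d .$$

*Proof.* **Choosing the region.** Let $\operatorname{wt}(S)$ be the number of pairs meeting $S$. We claim that every $h$-long output admits a union of pairs $V$ with
$$K|_V\ne0,\qquad\sum_{0\ne S'\in K|_V}3^{-\operatorname{wt}(S')}\le2^{-D}.\tag{3}$$
Start with all pairs contained in $W$. At least $(h-2)/2$ of them meet the long check $S$, and $\dim K|_V\le5d$ by Lemma 2(b).

Put $\Delta=(h-2)/(10d)$. While $K|_V$ has a nonzero element of weight less than $\Delta$, delete from $V$ the pairs that this element meets. Each deletion lowers $\dim K|_V$. In total, fewer than $5d\Delta=(h-2)/2$ pairs are deleted, so $S$ still meets $V$ at the end. The sum in (3) is then at most $2^{5d}3^{-\Delta}\le2^{-D}$.

**Using the symmetry.** Let $\Gamma$ be the group that applies an invertible affine map of $\mathbb F_2^2$ to each pair. These maps are Clifford gates and can be absorbed into the last layer. The law of $P_U$ is therefore $\Gamma$-invariant.

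For a fixed $V$, property (3) is constant on $\Gamma$-orbits. Choose one $V$ for each orbit that admits one. Condition on such an orbit, and then on an orbit of the subgroup $\Gamma_V$ that acts only on $V$. The target is now $\gamma P$, for a fixed $P$ and a uniform $\gamma\in\Gamma_V$. Let $P_0$ be obtained from $P$ by replacing the bits in $V$ with independent uniform bits.

Fix a query $\phi$. For a value $z$ of the bits outside $V$, let $\phi_z=\phi(\cdot,z)$. By (S1) and (S2),
$$(\gamma P)[\phi]-P_0[\phi]=\mathbb E_z\sum_{0\ne S'\in K|_V}\pm\,\widehat{\phi_z\circ\gamma}(S'),$$
with signs that do not depend on $\gamma$.

Square the inner sum and average over $\gamma$. The random translation removes the cross terms. The random linear part sends $S'$ to a uniform element of an orbit of size $3^{\operatorname{wt}(S')}$. By Parseval's identity, the diagonal term for $S'$ is thus at most $3^{-\operatorname{wt}(S')}$. Jensen's inequality and (3) give
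$$\mathbb E_\gamma\big((\gamma P)[\phi]-P_0[\phi]\big)^2\le2^{-D}.$$

The first hypothesis of Lemma 1 therefore holds with $\beta=2^{-D}/\tau^2$. For the second, at most one member of the orbit is within $\epsilon$ of $\tilde P$. Apply the first hypothesis to the parity of one of its checks that meets $V$.

Averaging over orbits, the success probability is at most $11/20+(q+1)\beta$. ∎

#### 6.2.2 Producing long checks

**Lemma 8 (blocks with a single check).** Let $d\ge d_0$, and consider the random Clifford circuit on an interval $J=[a,b]$ of length $\ell$. With probability at least $(24\ell)^{-6}/5$, it has exactly one nonzero check, and this check contains $a$ and $b$.

*Proof.* Let $J^\circ=J\setminus\{a,b\}$ and $\eta=\ell/\xi\le10^{-3}$. Count the stabilizers that are nontrivial at $a$, diagonal on $J^\circ$ and trivial at $b$. By Lemma 3, their expected number is
$$\sum_{A\ni a}3\cdot2^{|A\cap J^\circ|-|A|}\mu(A)\le\tfrac34+\tfrac32\cdot4\eta\le0.76 .$$
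Also $\mathbb E|K|=\sum_A\mu(A)\le2+4\eta$, so $\Pr[\dim K\ge6]\le0.04$. With probability at least $1/5$, there is no such stabilizer and $\dim K\le5$. Assume that this holds.

By (S2) and (S3), measuring $J^\circ$ leaves $a$ and $b$ maximally entangled. After a suitable single-qubit Clifford on $b$, we therefore have $K|_{\{a,b\}}=\{\emptyset,\{a,b\}\}$. The space $K_{J^\circ}$ is unchanged, and $\dim K=\dim K_{J^\circ}+1$.

If $K_{J^\circ}\ne0$, choose a site $i$ in one of its checks $S$, and apply a Hadamard gate at $i$. A new check containing $i$ would come from a stabilizer that anticommutes with $Z_S$. Hence the new checks are exactly the old checks that avoid $i$. Both $\dim K$ and $\dim K_{J^\circ}$ drop by one.

After at most five such steps, $\dim K=1$ and $K_{J^\circ}=0$. The remaining check then contains $a$ and $b$. We have changed at most six sites, and there are 24 single-qubit Cliffords. Apply Observation 1. ∎

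#### 6.2.3 Proof of the lower bound in Theorem 2

By Theorem 3(a), we may assume $\xi<100n$. By Lemma 7, it suffices to show that the output is $h$-long with probability at least $9/20$, for some $h=\Omega(d^{-2}\xi\log n)$. For $d\ge d_0$ this gives $D=\Omega(d^{-3}\xi\log n)$.

Consider an interval $W$ made of $k\ge1$ consecutive blocks of length $\ell$. Place it so that the $k+1$ bonds bounding the blocks are active in the last layer. Call $W$ *good* if both of the following hold.

1. All gates on these bonds are the identity, except for Bell gates in the last layer on the $k-1$ inner bonds.
2. The circuit on each block satisfies the conclusion of Lemma 8.

The conditions for different bonds and blocks involve disjoint sets of gates, and $\ell\le2^d$. So $W$ is good with probability at least $2^{-C_1dk}$, for some $C_1\ge1$.

If $W$ is good, it is unentangled from the rest of the chain, and Lemma 5 gives $\dim K_W=1$. Its check contains both ends of $W$. By Lemma 2(a), this check has no gap larger than $2d$. Hence the output is $k\ell/(2d)$-long.

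Now set $k=\lfloor\log n/(4C_1d)\rfloor$.

**Case $k\ge1$.** Here $n\ge2^{4d_0}$ is large and $k\ell\le n^{1/4}\log n$. We can place $\sqrt n$ such intervals so that they involve disjoint sets of gates. Each is good with probability at least $n^{-1/4}$. So at least one is good with probability at least $1-e^{-n^{1/4}}$. Take $h=k\ell/(2d)$.

**Case $k=0$.** Here $\log n<4C_1d$. Since $2d\le\ell\le n/10$, there is an interior interval $W$ of length $\ell$. Fix a pair closest to its centre. By Lemma 6(a) and (1), with probability at least $7/15-10^{-5}>9/20$, this pair meets a check and $K_W=0$.

Split that check at all gaps larger than $2d$. The piece that meets the pair is a check, so it must leave $W$. It therefore has at least $h=\ell/(5d)$ sites in $W$. Since $\log n=O(d)$, this $h$ is large enough. ∎

## 7. Learnability of random Clifford circuits from statistical queries

We now prove the upper bound in Theorem 2. For an interval $W$, let $L$ and $R$ be the sets of sites to its left and right. Let $r(W)$ be the entanglement entropy between $L$ and $R$ after measuring $W$. We call $W$ a *screen* if $r(W)=0$.

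Gates outside the backward light cone of $W$ can be postponed until after the measurement. Each of them acts within $L$ or within $R$. Hence $r(W)$ depends only on the gates inside $W^+$.

The proof has three steps. We first show that $r$ is bounded with constant probability. We then reduce it to zero by a few changes of basis. Finally, we use screens to cut checks into short pieces.

### 7.1 Existence of screens

**Lemma 9 (bounded entanglement).** Let $d\ge d_0$, and let $W$ be interior of length $\ell$. Then $\Pr[r(W)\le13]\ge2^{-14}$.

*Proof.* Consider the stabilizers that are diagonal on $W$ and trivial on $R$. Restricting them to $L$ is a linear map with kernel $K_W$. By (S2) and (S3), its image has dimension $|L|-r(W)$. So there are $2^{|L|-r(W)}|K_W|$ such stabilizers.

By Lemma 3(a) for the whole chain, their expected number is $\sum_A\mu(A)2^{-|A|}4^{|A\cap L|}2^{|A\cap W|}$. Dividing by $2^{|L|}$ gives
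$$\mathbb E\big[2^{-r(W)}|K_W|\big]=\sum_A\mu(A)\,2^{-|L\setminus A|-|A\cap R|}.\tag{4}$$

For $0\le j\le\ell$, let $B_j$ consist of $L$ and the first $j$ sites of $W$. Fix $A$ and put $e_j=|(A\triangle B_j)\cap W|$. Then
$$|A\triangle B_j|=|L\setminus A|+|A\cap R|+e_j .$$
The triangle inequality gives $e_j+e_{j'}\ge|j-j'|$. If $j_*$ minimizes $e_j$, it follows that $e_j\ge|j-j_*|/2$. Hence $\sum_j2^{-e_j}<6$.

Summing Lemma 3(c) over the sets $B_j$ now shows that (4) is at least $(\ell+1)/(6\xi)$. Together with (1),
$$\mathbb E\,2^{-r(W)}\ge\frac{\ell+1}{6\xi}-\big(\mathbb E|K_W|-1\big)\ge2^{-13}.$$
Outcomes with $r(W)\ge14$ contribute at most $2^{-14}$ to the left side. ∎

**Lemma 10 (removing one unit of entanglement).** Fix a Clifford circuit of depth $d$. Let $W$ be the union of consecutive intervals $W',M,W''$ with $|M|=2d$. By applying single-qubit Cliffords to at most
$$k:=r(W')+r(W'')+\dim K_W$$
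sites of $M$, one can achieve $r(W)\le\max\{r(W')-1,0\}$.

*Proof.* Measure $W'$ and $W''$. Let $\mathcal T$ be the stabilizer group of the state on $L\cup M\cup R$, and let $H$ denote entropies in this state. By (S3), $H(L)\le r(W')$ and $H(R)\le r(W'')$. If $H(L)=0$, then $r(W)=0$. So assume $H(L)\ge1$.

The sets $L\cup W'$ and $W''\cup R$ have disjoint backward light cones. Their joint reduced state is a product, and it remains one after the measurements. Hence $H(M)=H(L\cup R)=H(L)+H(R)$, and
$$\dim\mathcal T_{L\cup M}-\dim\mathcal T_L-\dim\mathcal T_M=H(L)+H(M)-H(R)=2H(L)>0 .$$
There is therefore some $g\in\mathcal T_{L\cup M}$ with $g|_L\notin\mathcal T_L$.

Map each element of $\mathcal T_M$ to the set of sites where it is $X$ or $Y$. This is a linear map into $\mathbb F_2^M$. By (S2), its kernel consists of restrictions of checks in $K_W$. Its image therefore has codimension at most $H(M)+\dim K_W\le k$.

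Such a subspace has a complement spanned by at most $k$ unit vectors. After multiplying $g$ by an element of $\mathcal T_M$, we may thus assume that $g$ is non-diagonal on at most $k$ sites of $M$.

Rotate these factors to $Z$, and measure $M$. By (S2), the stabilizers supported on $L$ now include both $\mathcal T_L$ and $g|_L$. So $r(W)\le H(L)-1$. ∎

**Lemma 11 (screens).** Let $d\ge d_0$. There is a length $\ell'\le\xi-2d$ such that every interior interval of length $\ell'$ is a screen with probability at least $d^{-O(1)}$.

*Proof.* Put $\ell'=14\ell+26d$. Divide the interval $W$ into consecutive parts
$$W_1,M_1,W_2,\dots,M_{13},W_{14},\qquad|W_j|=\ell,\quad|M_j|=2d .$$
The intervals $W_j^+$ are disjoint, so the variables $r(W_j)$ are independent. By Lemma 9, all of them are at most 13 with probability at least $2^{-196}$.

Lemma 4 gives $\mathbb E|K_W|\le4$, so $\Pr[\dim K_W\ge200]\le2^{-198}$. Hence, with probability at least $2^{-197}$, we have $r(W_j)\le13$ for all $j$ and $\dim K_W<200$.

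On this event, apply Lemma 10 for $j=1,\dots,13$. In step $j$, take $W'=W_1\cup M_1\cup\dots\cup W_j$, $M=M_j$ and $W''=W_{j+1}$. The changes of basis do not increase the depth, and they do not alter any $r(W_i)$. Each changed site raises $\dim K_W$ by at most one, because the checks avoiding that site are unaffected.

By induction over these 13 steps, the total number of changed sites is at most an absolute constant $k_0$. At the end, $r(W)=0$. All changes lie among $26d$ fixed sites, so Observation 1 applies with $|\mathcal F|\le(24\cdot26d)^{k_0}$. ∎

### 7.2 Proof of the upper bound in Theorem 2

Querying all parities takes $2^n$ queries, so it remains to prove the other bound.

For $d\ge d_0$, an interval of length $\Lambda$ contains $\lfloor\Lambda/\xi\rfloor$ disjoint intervals $W^+$ with $|W|=\ell'$. The corresponding intervals $W$ are screens independently, each with probability at least $d^{-O(1)}$. For $d<d_0$, use single sites instead. A site is a screen whenever all gates within distance $d$ are the identity, and this has constant probability.

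A union bound now gives $\Lambda=d^{O(1)}\xi\log n$ such that, with probability at least $1-1/n$, every interval of length $\Lambda$ contains a screen. Assume that this holds. Call a nonempty set $S$ *short* if $\max S-\min S\le\Lambda$. We claim that short checks span $K$.

Let $S$ be a nonzero check that is not short, and let $i=\min S$. Choose a screen $W\subseteq[i+1,i+\Lambda]$. After measuring $W$, the state is a product across $L$ and $R$, and it is stabilized by $\pm Z_{S\setminus W}$. It is therefore stabilized by $\pm Z_{S\cap L}$.

By (S2), there is a check $S'\subseteq L\cup W$ with $S'\cap L=S\cap L$. This check is short and has minimum $i$. So $S+S'$ has a larger minimum than $S$, and the claim follows by induction.

The learner queries $\chi_S$ for the at most $n2^\Lambda$ short sets, and performs Gaussian elimination on the checks it finds. ∎

## 8. Discussion and open questions

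Random Clifford circuits become hard to learn from statistical queries as soon as their depth is unbounded. By logarithmic depth, where earlier lower bounds only begin to be super-polynomial, they are essentially as hard as arbitrary Clifford circuits.

The difficulty comes from the type of access. Clifford distributions are efficiently learnable from individual samples [1]. States of logarithmic-depth brickwork circuits are efficiently learnable from quantum statistical queries, which allow measurements in other bases [4]. Theorem 3 thus separates the two kinds of statistical query exponentially on random circuits.

**The remaining factors:** The exponents in Theorem 2 differ by a polynomial in $d$, and our constant $C$ is large. We expect that this polynomial can be removed.

**Conjecture 1.** For fixed $\tau<1/2$ and $\epsilon<1/4$, we have $\log Q^{\rm avg}_{\rm Cl}=\Theta(\min\{n,(5/4)^d\log n\})$.

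**Haar-random circuits below logarithmic depth:** Section 6.2 uses the fact that most Fourier coefficients of a Clifford distribution vanish exactly. With Haar gates, small local correlations may reveal the circuit. Our methods do not decide whether such circuits are efficiently learnable when $d=o(\log n)$.

**Beyond $2^n$ on average:** Does the bound $2^{\Omega(nd)}$ of Theorem 4 also hold for Haar-random circuits with $C\log n\le d\le n$?

## Appendix A. Moment calculations

*Proof of Lemma 3.* Let $\psi$ be the output density matrix. Let $F$ swap the two copies of a qubit, and let $F_A$ do so at every site of $A$.

Both gate distributions are unitary 2-designs. Averaging over one gate therefore fixes $II$ and $FF$, and acts as
$$IF,\ FI\ \longmapsto\ \tfrac25(II+FF).\tag{5}$$
A gate in the first layer produces $(II+FF)/20$. An end qubit missed by the first layer may be given a random single-qubit gate without changing the law of $\psi$. This produces $(I+F)/6$.

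After one layer, the average two-copy state is thus a positive constant times $\sum_AF_A$. The sum runs over all sets whose walls lie on bonds of layer two.

By (5), in each later layer every wall steps left or right, with weight $2/5$ for each choice. It then lies on a bond of the next layer. Two walls arriving at the same bond annihilate, and a wall that leaves $J$ disappears. Consequently,
$$\mathbb E\,\psi^{\otimes2}=4^{-|J|}\sum_A\mu(A)F_A .$$
Here $\mu(A)$ sums the weights $\kappa\,(2/5)^{\#\text{steps}}$ over all histories ending in $A$, for a common constant $\kappa>0$.

**(a)** Take the trace against $g\otimes g'$. A site in $A$ contributes $\operatorname{tr}(g_ig_i')=2\delta_{g_i,g'_i}$. A site outside $A$ contributes $4$ if $g_i=g_i'=I$, and $0$ otherwise.

**(b)** Taking $g=g'=I$ in (a) gives $\mu(\emptyset)\le1$. Complementing a history preserves its weight, so $\mu(J)=\mu(\emptyset)$. Histories in which no wall survives therefore have total weight at most 2.

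A history is specified by its wall paths and by one bit, which selects between two complementary initial sets. Suppose that $k$ paths survive. They never met another wall. Deleting them, and keeping the bit, leaves a valid history with no survivors.

The deleted paths start on $k$ of at most $|J|/2$ bonds, and each takes $d-1$ steps. The total weight of histories with $k$ survivors is therefore at most
$$2\,\frac{(|J|/2)^k}{k!}\Big(\frac45\Big)^{k(d-1)}\le\frac{2\eta^k}{k!}.$$

**(c)** The sum in question equals $\mathbb E\operatorname{tr}(F_B\psi^{\otimes2})$. Evolve $F_B$ backwards through the circuit. By (5), each layer either fixes the swap of an initial segment, or replaces it by $2/5$ times the sum of two such swaps. Every swap has expectation one in the initial state. The result is at least $(4/5)^d$. ∎

## Appendix B. Proof of Theorem 4

**Upper bound.** There are at most $|\mathcal G|^{nd/2}$ possible targets. Query $\operatorname{sgn}(P'-P'')$ for every two of them, and output any target $P'$ consistent with all answers. These queries need not be efficiently computable. If $P$ is the true target, the query $\operatorname{sgn}(P'-P)$ shows that $\mathrm d_{\rm TV}(P,P')\le\tau\le\epsilon$.

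**Lower bound.** Theorem 1 covers bounded $d$, so assume that $d$ is large. Let $m=\lfloor n/3\rfloor$. For $j\le m$, call the bits at sites $3j-2,3j-1,3j$ respectively $u_j,v_j,y_j$. By the construction in Section 5, depth three suffices to prepare the uniform distribution subject to $\sum_jy_j=0 \pmod 2$.

Now apply $k$ rounds of classical reversible gates. In round $t$, first swap the $u$-bits at positions $j$ and $j+1$, for all $j\equiv t\pmod2$. Then, for each $k<j\le m-k$, optionally apply a Toffoli gate. This gate adds to $y_j$ the product of $v_j$ and the current $u$-bit at position $j$.

Each round has an exact Clifford+$T$ brickwork implementation of constant depth. We can therefore take $k=\Theta(d)$ with $16\le k\le m/4$.

After round $t$, a position $k<j\le m-k$ holds the bit that began at position $j+t$ or $j-t$. These bits are distinct for different $t$. Label the output $u$-bits by their original positions. The output distribution is then
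$$P_M=2^{-n}(1+f_M),\qquad f_M=(-1)^{\sum_jy_j+v^{\mathsf T}Mu}.$$
Here $M$ ranges over all binary $m\times m$ matrices supported on a fixed pattern. This pattern has at least $mk/2$ entries, and at most $k$ in any row or column.

A matrix is determined by the rows and columns that pass through a largest invertible submatrix. So at most $4^m2^{mk/4}$ matrices on the pattern have rank at most $m/8$. Greedy selection gives a family $\mathcal M$ with
$$|\mathcal M|\ge2^{mk/4-2m}\ge2^{mk/8},$$
in which all pairwise differences have rank greater than $m/8$. For distinct members and large $n$,
$$\mathcal U[f_Mf_{M'}]=2^{-\operatorname{rank}(M+M')}\le2^{-m/8}\le\tau^2/2 .$$
In particular, $\mathrm d_{\rm TV}(P_M,P_{M'})=(1-\mathcal U[f_Mf_{M'}])/2>2\epsilon$.

Suppose that a query has $|P_M[\phi]-\mathcal U[\phi]|=|\mathcal U[f_M\phi]|>\tau$ for $s$ members of $\mathcal M$. Add the corresponding functions $f_M$ with suitable signs and apply Cauchy–Schwarz. This gives $s^2\tau^2\le s+s^2\tau^2/2$, so $s\le2/\tau^2$.

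Apply Lemma 1 to a uniform member of $\mathcal M$, with $\beta=2/(\tau^2|\mathcal M|)$. We obtain
$$Q^{\rm wc}_{\mathcal G}+1\ge\tau^2|\mathcal M|/3=2^{\Omega(nd)}.\qquad∎$$
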